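# Heterogeneity Analysis with Hidden Treatments: Identification from Rationing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program can appear to work better for one group because that group responds more to the same version of the program, or because it receives better versions. Heiler and Knaus (2025) separate these channels when the version and its confounders are recorded. We show that neither has to be recorded if versions are rationed, so that each cohort of participants fills a fixed set of slots. Suppose that there are finitely many latent types and that outcome distributions are linearly independent across types and versions. One baseline measurement then identifies the number of versions, their capacities, their potential outcome distributions and the whole decomposition, for every assignment mechanism with overlap. Without any baseline measurement, the same holds for almost every mechanism once each version has four slots, but not for every mechanism. No instrument, proxy for the version or parametric model is used. For almost every mechanism we also give a root-$n$ asymptotically normal estimator.

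## 1 Introduction

Most evaluated treatments bundle several versions. Access to training leads to one of several tracks, and admission to a school leads to one of several teachers. A group difference in the effect of the bundle therefore mixes *effect heterogeneity* with *treatment heterogeneity*. The two call for different policies.

Heiler and Knaus (2025), henceforth HK, decompose group differences into these channels. In Job Corps, they attribute most of the gender gap in returns to the tracks that women enter. Their decomposition is well defined whether or not the version (the *effective treatment*) and its confounders are observed. Their identification result needs both. Yet treatments are often aggregated because versions were never recorded, and those who assign versions usually know more than the analyst.

This paper identifies the decomposition in that situation. It uses an institutional feature of many programs: versions are in fixed supply. If one member of a cohort takes a slot, another cannot. Version counts are then constant across cohorts, while pre-treatment characteristics are independent across members of a randomly formed cohort. The first fact reveals the versions. The second removes the confounding.

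| Result | Version | Confounder | Baseline measurement | Mechanisms covered |
|---|---|---|---|---|
| HK | observed | observed | none | all with overlap |
| Theorem 4.1 | hidden | observed | none | all with overlap |
| Theorem 4.2 | observed | hidden, unrestricted support | one | all |
| Theorem 4.3 | hidden | hidden, finite support | one | all with overlap |
| Theorem 4.4 | hidden | hidden, finite support | none | almost all |

Theorems 4.3 and 4.4 are the main results. In both, the analyst knows neither the number of versions, nor their capacities, nor the number of confounder types. The mechanism may depend in any way on the types of all cohort members. Theorem 4.4 uses only the outcome, the aggregated treatment, the group and a cohort identifier.

Section 2 reviews related work and Section 3 gives an example. Section 4 contains the framework and the identification theorems. Section 5 treats fixed cohort compositions, cohort-level heterogeneity and the exceptional mechanisms. Section 6 covers inference and Section 7 concludes. All proofs are in the appendix.

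## 2 Literature

VanderWeele and Hernán (2013), Harris (2022) and Caetano et al. (2025) study what estimands mean when treatments are aggregated. The closest work on recovering unrecorded versions is Yoshikawa and Kawano (2026). They assume observed confounders, multinomial logit assignment and Gaussian linear outcome models. We use rationing in place of all three.

Nonparametric mixtures are usually identified from several measurements that share a latent class (Allman, Matias and Rhodes, 2009; Vandermeulen and Scott, 2019). We follow that literature in assuming linear independence and in using generic identification. Here, however, each person contributes one outcome and we do not know who shares a version. Without covariates or selection, our problem is that of unordered samples (Hinkley, 1973). Lamy (2012) solves that case for anonymous bidders through the roots of a polynomial. His argument uses independence across slots, which sorting destroys.

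Proximal methods handle hidden confounding with two proxies and a completeness condition (Kuroki and Pearl, 2014; Miao, Geng and Tchetgen Tchetgen, 2018). Without completeness, Ghassami et al. (2023) obtain bounds. Park, Richardson and Tchetgen Tchetgen (2024) use a single proxy for the untreated outcome itself. Egami and Tchetgen Tchetgen (2024) use variables of network peers as proxies. In Theorem 4.2 peers also supply the second proxy, but rationing removes the need for it to be complete or even relevant.

Fixed supply has been used together with observed assignments and lotteries or instruments (Abdulkadiroğlu et al., 2017; Bengtsson and Engström, 2026). Graham (2008) uses random group formation to restrict within-group dependence.

Our algebraic tools are the linear differential identities of a polynomial and the adjoint algebra of a tensor. Kayal (2012) and Brooksbank, Kassabov and Wilson (2024) use such objects to recover hidden coordinates. What we add is that positivity of assignment probabilities and independence of cohort members make the causal quantities unique.

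## 3 Motivating Example

We adapt the numbers in Section 3.1 of HK. Half of the population are women, and a randomized control group has outcome zero. Let $F_1$ and $F_2$ be distributions with means 1 and 2. Consider two accounts of the treated.

* **Treatment heterogeneity.** Version $t$ yields $F_t$ for everyone. Women receive version 1 with probability $2/3$, and men with probability $1/3$.
* **Effect heterogeneity.** Everyone receives each version with probability $1/2$. The versions yield $F_1$ and $\frac13F_1+\frac23F_2$ for women. They yield $\frac23F_1+\frac13F_2$ and $F_2$ for men.

Both accounts give the same outcome distribution within each gender, and a gender gap of $-1/3$. If individuals are assigned independently, no sample distinguishes them.

Now let participants arrive in random pairs, with one slot of each version per pair. The first account arises if the woman in a mixed pair gets version 1 with probability $5/6$. Individual outcomes are distributed as before. But the expected total outcome of two women is $3$ in the first account and $8/3$ in the second. The rest of the paper shows how much more this kind of information reveals.

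## 4 Framework and Identification

### 4.1 Double Aggregation with Rationed Treatments

A cohort has $m$ members, and the versions are $t\in\mathcal T=\{1,\dots,J\}$ with $J\ge2$. Member $i$ has a confounder $X_i$, integrable potential outcomes $Y_i(t)$ and possibly a baseline measurement $Z_i$. All variables take values in standard Borel spaces.

The group $G_i$ is a finite-valued function of $X_i$. The analyzed treatment is $A_i=a(T_i)$, where $T_i$ is the version received. Write
$$W_i(t)=(Y_i(t),a(t),G_i),\qquad W_i=W_i(T_i)=(Y_i,A_i,G_i),$$
and let $F_{xt}$ be the distribution of $W_i(t)$ given $X_i=x$.

**Assumption 1 (Rationed Cohorts).**

1. *The vectors $(X_i,Z_i,Y_i(1),\dots,Y_i(J))$, $i=1,\dots,m$, are i.i.d.*
2. *Exactly $m_t\ge1$ members receive version $t$. Let $\Omega\subset\mathcal T^m$ be the set of such assignments.*
3. *Given all variables in part 1, assignment $\omega\in\Omega$ has probability $p(\omega\mid X_1,\dots,X_m)$. The mechanism $p$ is unchanged when assignments and confounders are permuted together.*

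**Remark 1.** Part 3 says that $X$ collects what the mechanism uses. Symmetry can be arranged by listing members in random order. A control condition can be one of the versions, and then $A$ need not be randomized. If controls are randomized out before cohorts form, the results apply to the treated cohorts. $\square$

Let $\mathcal T_a$ be the set of versions in aggregate $a$. Put $\mu_t=E[Y(t)]$ and $e_{ta}=P(T=t\mid A=a)$, and let $\mu_t(g)$ and $e_{ta}(g)$ also condition on $G=g$. HK decompose the group mean as $E[Y\mid A=a,G=g]=d_0+\dots+d_4$, where
$$
\begin{aligned}
d_0&=\textstyle\sum_{t\in\mathcal T_a}e_{ta}\mu_t, &
d_1&=\textstyle\sum_{t\in\mathcal T_a}e_{ta}[\mu_t(g)-\mu_t],\\
d_2&=\textstyle\sum_{t\in\mathcal T_a}[e_{ta}(g)-e_{ta}]\mu_t, &
d_3&=\textstyle\sum_{t\in\mathcal T_a}[e_{ta}(g)-e_{ta}][\mu_t(g)-\mu_t].
\end{aligned}\tag{1}
$$
The remainder $d_4$ measures targeting on $X$ within the group. Differencing across two aggregates and two groups gives $\Delta_1,\dots,\Delta_4$. The term $\Delta_1$ is effect heterogeneity. The other three are due to targeting.

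A *structure* specifies all objects in Assumption 1. We say that **the versions are identified** in a class of structures if the distribution of a cohort's observed data determines, up to one relabeling of $\mathcal T$:

* $J$ and the capacities $m_t$;
* the joint distribution of $(T_i,W_i)$;
* the distribution of every $W_i(t)$.

These objects determine all $d_j$ and $\Delta_j$. They also determine all average and quantile effects of one version relative to another, within each group.

### 4.2 Unobserved Effective Treatments

**Assumption 2 (Overlap).** *$P(T_1=t\mid X_1,\dots,X_m)>0$ almost surely for every $t$.*

**Theorem 4.1 (Hidden Versions).** *Suppose that $(X_i,W_i)_{i\le m}$ is observed. The versions are identified among structures that satisfy Assumptions 1 and 2 and in which $F_{x1},\dots,F_{xJ}$ are linearly independent for each $x$. The distributions $F_{xt}$ and the mechanism $p$ are identified almost everywhere.*

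Cohorts of two suffice, and no smoothness in $x$ is needed. One relabeling works for all $x$. This matters because effect heterogeneity compares different people under the *same* version. Separate mixture decompositions for women and men would not say which components correspond.

### 4.3 Unobserved Confounders

Next let the version be recorded and the confounder be hidden. Include $G$ in the baseline measurement $Z$.

**Theorem 4.2 (Hidden Confounders).** *Let Assumption 1 hold. Suppose that some integrable $h_t(Z)$ satisfies $E[h_t(Z)\mid X]=E[Y(t)\mid X]$. Then $h_t$ solves*
$$E\big[\{Y_1-h(Z_1)\}\,1\{T_1=t\}\ \big|\ G_1,Z_2,\dots,Z_m\big]=0, \tag{2}$$
*and every integrable solution $h$ of (2) satisfies $E[h(Z)\mid G=g]=\mu_t(g)$.*

The existence of $h_t$ is the usual outcome bridge condition. The confounder may be continuous and the mechanism may be deterministic. Equation (2) can have many solutions, but rationing forces all of them to have the same group means.

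### 4.4 Unobserved Effective Treatments and Confounders

**Assumption 3 (Latent Types).** *$X$ takes finitely many values $1,\dots,K$, with probabilities $\pi_x>0$. The $KJ$ distributions $F_{xt}$ are linearly independent.*

Because $W$ contains $A$ and $G$, linear independence is a restriction only within each $(A,G)$ cell. It holds for distinct normal distributions and for distinct translates of any distribution. Both accounts in Section 3 satisfy it, so it does not identify the versions by itself.

**Assumption 4 (Baseline Measurement).** *For each $t$, $Z$ and $Y(t)$ are independent given $X$. The distributions $H_x$ of $Z$ given $X=x$ are linearly independent.*

**Theorem 4.3 (Hidden Versions and Confounders).** *Suppose that only $(Z_i,W_i)_{i\le m}$ is observed. The versions are identified among structures that satisfy Assumptions 1–4.*

No rank condition is placed on the mechanism, and the capacities are unrestricted. The proof recovers the distinctions between types that are visible in the data of peers. It then shows that, under rationing, an invisible distinction cannot affect assignment and so cannot confound.

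### 4.5 Identification from Doubly Aggregated Data Alone

We now drop the baseline measurement. Let $K\ge2$, and let $\iota$ denote a vector of ones. For $z=(z_1,\dots,z_J)$ with $z_t=(z_{xt})_x\in\mathbb R^K$, define
$$Q(z)=E\prod_{i=1}^m z_{X_iT_i}.$$
Rationing and random cohort formation say, respectively, that
$$Q\text{ is homogeneous of degree }m_t\text{ in each }z_t,\qquad Q(v,\dots,v)=(\pi'v)^m. \tag{3}$$

Let $P_t$ be the coordinate projection onto block $t$. Call a mechanism **regular** if all its probabilities on $\Omega$ are positive and the following conditions hold, with equalities read as polynomial identities.

* **R.1)** If $\nabla Q(z)'Dz=\lambda Q(z)$ for a matrix $D$ and a scalar $\lambda$, then $D$ is a linear combination of $P_1,\dots,P_J$.
* **R.2)** If $Q(v,L_2v,\dots,L_Jv)=(\rho'v)^m$ with $L_t$ invertible, $L_t\iota=\iota$ and $\rho'\iota=1$, then every $L_t=I$.
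* **R.3)** If $\sum_{t\ge2}\nabla_tQ(v,\dots,v)'N_tv=(\pi'v)^{m-1}\rho'v$ with $N_t\iota=0$ and $\rho'\iota=0$, then every $N_t=0$.

Condition R.1 says that the version counts are the only conserved quantities. Condition R.2 says that only one way of matching types across versions makes the members independent. Condition R.3 is its first-order form and is used only for inference. For given $\pi$ and capacities the mechanisms form a polytope, and "almost every" refers to Lebesgue measure on it.

**Theorem 4.4 (No Auxiliary Data).**

*(i) Let $K,J\ge2$, let all $\pi_x>0$, and let all $m_t\ge4$. Then almost every mechanism is regular.*

*(ii) Let a structure satisfy Assumptions 1 and 3 and have a regular mechanism. Consider any other structure that satisfies Assumptions 1 and 3 and gives the same distribution of $(W_1,\dots,W_m)$. It has the same $J$ and, after relabeling, the same capacities and the same distributions of $(T_i,W_i)$ and of every $W_i(t)$.*

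The competing structure may have any number of types and versions, any capacities and any mechanism. The exceptional set does not depend on the outcome distributions, and the required cohort size does not depend on $K$.

**Remark 2.** Taking $a(t)=t$ gives a result on ordinary hidden confounding. Consider a binary treatment, a binary outcome and a hidden binary confounder that shifts the outcome in both arms. If four members of each cohort of eight are treated, the average treatment effect is identified for almost every mechanism. $\square$

## 5 Extensions and Special Cases

### 5.1 Cohorts of Fixed Composition

The proof of Theorem 4.1 uses cohorts whose members are alike. These may be rare, or excluded by design. The next result says exactly which capacities make a single composition sufficient.

**Proposition 5.1.** *In the setting of Theorem 4.1, suppose that only the distribution of $(W_1,\dots,W_m)$ at one profile $\mathbf x=(x_1,\dots,x_m)$ is known. Let $p(\omega\mid\mathbf x)>0$ for all $\omega\in\Omega$.*

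*(i) If $\max_tm_t<m/2$, then $J$, the capacities, $p(\cdot\mid\mathbf x)$ and all $F_{x_it}$ are identified up to one relabeling.*

*(ii) For any capacities with $\max_tm_t\ge m/2$, there are a profile with two groups and two observationally equivalent structures of this kind. The groups have equal values of $\sum_tm_t\mu_t(g)$ in one structure and different values in the other.*

### 5.2 Cohort-Level Heterogeneity

Common shocks and sorting into cohorts also make outcomes dependent within a cohort. They need not be confused with rationing. Suppose that each cohort belongs to one of finitely many unobserved classes. Every class has its own versions, capacities, type distribution, outcome distributions and mechanism.

**Proposition 5.2.** *Let $m\ge3$. Consider finite mixtures of structures that satisfy Assumptions 1 and 3 with regular mechanisms, and in which the distributions $F_{xt}$ of all classes are jointly linearly independent. Among these mixtures, the distribution of $(W_1,\dots,W_m)$ identifies the classes, their probabilities and the versions within each class.*

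### 5.3 The Exceptional Mechanisms

The word "almost" in Theorem 4.4 cannot be removed. Equivalently, Theorem 4.3 fails without its baseline measurement.

**Proposition 5.3.** *There are two structures satisfying Assumptions 1–3, with $J=2$, $K=3$ and $m_1=m_2=4$, that give the same distribution of $(T_i,W_i)_{i\le m}$ and different values of $\Delta_1$.*

## 6 Estimation and Inference

### 6.1 Moments and Estimator

We observe $n$ independent cohorts. Choose a vector of features $\psi(W)$ with first entry 1. Its span should contain all $1\{A=a\}$, $1\{G=g\}$ and $Y1\{G=g\}$. Let $\Psi$ be the matrix with rows $\int\psi'dF_{xt}$, arranged in blocks $\Psi_t$ of $K$ rows. Then
$$M(c):=E\prod_{i=1}^mc'\psi(W_i)=Q(\Psi c).$$
Identify this polynomial in $c$ with its coefficient vector. Let $\hat M$ be the corresponding average over cohorts.

A *candidate* consists of numbers $K,J$ with $KJ\le\dim\psi$, capacities, and a triple $(\pi,Q,\Psi)$. Here $\pi$ is a probability vector, and $Q$ satisfies (3) with nonnegative coefficients. The matrix $\Psi$ has first column $\iota$ and entries in $[-\bar c,\bar c]$. The estimator has three steps.

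1. Find the smallest $KJ$ for which some candidate has $\|\hat M-Q\circ\Psi\|\le n^{-1/4}$.
2. Minimize this Euclidean distance over all candidates of that size.
3. At the minimizer, compute
$$E[\psi(W(t))']=\pi'\Psi_t,\qquad E[\psi(W)'1\{T=t\}]=m^{-1}\nabla_tQ(\iota)'\Psi_t. \tag{4}$$
Place each version in the aggregate with the largest fitted probability, and evaluate (1) and $d_4$.

If step 1 finds no candidate, define the estimator arbitrarily. Let $\theta$ collect all $d_j$ and $\Delta_j$, and let $\hat\theta$ be its estimate.

### 6.2 Large Sample Properties

**Theorem 6.1 (Large Sample Inference).** *Let Assumptions 1 and 3 hold with a regular mechanism. Suppose that $\psi$ has finite second moments under every $F_{xt}$, and that $\Psi$ has rank $KJ$ and entries in $(-\bar c,\bar c)$. Then $K$, $J$ and the capacities are selected correctly with probability tending to one, and*
$$\sqrt n(\hat\theta-\theta)\overset d\to\mathcal N(0,\Lambda\Sigma\Lambda'),\qquad\Lambda=\dot\theta\,\dot M^{+}.$$
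*Here $\Sigma$ is the covariance matrix of one cohort's coefficient vector. Dots denote Jacobians in free coordinates for $(\pi,Q,\Psi)$, and $+$ is the Moore–Penrose inverse. The plug-in covariance estimator is consistent.*

Assumption 3 guarantees that features of rank $KJ$ exist.

## 7 Concluding Remarks

Effect heterogeneity can be separated from treatment heterogeneity without recording who received which version, or why. It is enough, under the stated conditions, to record who competed for the same slots.

The results have clear limits. They require fixed capacities, randomly formed cohorts and no peer effects on outcomes, apart from the latent classes of Section 5.2. The two main theorems assume finitely many types. Theorem 6.1 is pointwise and holds $m$ fixed. Its variance may be very large in big cohorts or near a non-regular mechanism. A pure lottery is non-regular, although Theorems 4.1 and 4.3 cover it. Uniform inference, approximate rationing and efficient computation remain open.

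## References

Abdulkadiroğlu, A., Angrist, J., Narita, Y. and Pathak, P. (2017). Research design meets market design. *Econometrica* 85.

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Bengtsson, N. and Engström, P. (2026). The cascade identity: 2SLS as a policy parameter in capacity-constrained settings. arXiv:2603.21917.

Brooksbank, P., Kassabov, M. and Wilson, J. (2024). Detecting sparsity patterns in tensor data. arXiv:2408.17425.

Caetano, C., Caetano, G., Callaway, B. and Dyal, D. (2025). Causal inference for aggregated treatment. arXiv:2506.22885.

Egami, N. and Tchetgen Tchetgen, E. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *JRSS B* 86.

Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

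Graham, B. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Harris, C. (2022). Interpreting instrumental variable estimands with unobserved treatment heterogeneity. arXiv:2211.13132.

Harrison, D. (1975). A Grothendieck ring of higher degree forms. *Journal of Algebra* 35.

Heiler, P. and Knaus, M. (2025). Heterogeneity analysis with heterogeneous treatments. arXiv:2507.01517.

Hinkley, D. (1973). Two-sample tests with unordered pairs. *JRSS B* 35.

Kayal, N. (2012). Affine projections of polynomials. *Proceedings of STOC*.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Lamy, L. (2012). The econometrics of auctions with asymmetric anonymous bidders. *Journal of Econometrics* 167.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

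Park, C., Richardson, D. and Tchetgen Tchetgen, E. (2024). Single proxy control. *Biometrics* 80.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.

VanderWeele, T. and Hernán, M. (2013). Causal inference under multiple versions of treatment. *Journal of Causal Inference* 1.

Yoshikawa, K. and Kawano, S. (2026). Identification and estimation under multiple versions of treatment: Mixture-of-experts approach. arXiv:2601.00287.

# Supplemental Appendix

Tildes mark a second, observationally equivalent structure. Two facts are used throughout.

First, by Assumption 1, given all confounders and assignments, the vectors $(Z_i,Y_i(1),\dots,Y_i(J))$ are independent and keep their distributions given $X_i$.

Second, if finite signed measures $F_1,\dots,F_N$ are linearly independent, then $\phi\mapsto(\int\phi\,dF_j)_j$ maps the bounded measurable functions onto $\mathbb R^N$. Otherwise a nonzero vector orthogonal to the range would give a linear relation. In particular, there are bounded *dual functions* with $\int\phi_j\,dF_k=1\{j=k\}$.

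## A Proof of Theorem 4.1

**Step 1: a common span.** Fix a profile $\mathbf x$ at which overlap holds in both structures and their conditional distributions agree. Almost every profile qualifies.

Integrating out members $2,\dots,m$ against a bounded function leaves a signed measure for $W_1$ in the span of $F_{x_11},\dots,F_{x_1J}$. Take $\omega\in\Omega$ and use the dual functions for $\omega_2,\dots,\omega_m$. These assignments determine $\omega_1$, so the resulting measure is $p(\omega\mid\mathbf x)F_{x_1\omega_1}$. By overlap, these measures generate the whole span, which is therefore the same in both structures.

Hence $\tilde J=J$, and for almost every $x$ there is an invertible matrix $B(x)$ with
$$\tilde F_{xr}=\sum_tB_{rt}(x)F_{xt},\qquad B(x)\iota=\iota.$$
It is measurable in $x$, by Cramer's rule applied to sets from a countable generating algebra.

**Step 2: a conservation identity.** Define $Q_{\mathbf x}(z)=\sum_\omega p(\omega\mid\mathbf x)\prod_iz_{i\omega_i}$, with $z_i\in\mathbb R^J$. Computing $E[\prod_i\phi_i(W_i)\mid\mathbf x]$ in both structures gives
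$$Q_{\mathbf x}(z)=\tilde Q_{\mathbf x}(B(x_1)z_1,\dots,B(x_m)z_m). \tag{5}$$
Fix $r$, let $E_r$ be the projection onto coordinate $r$, and put $D(x)=B(x)^{-1}E_rB(x)$. Every monomial of $\tilde Q_{\mathbf x}$ contains version $r$ exactly $\tilde m_r$ times. Euler's identity and (5) give
$$\sum_i\sum_{s,t}D_{st}(x_i)\,z_{it}\frac{\partial Q_{\mathbf x}}{\partial z_{is}}=\tilde m_rQ_{\mathbf x}.$$
For $s\ne t$, the monomials produced by the pair $(s,t)$ contain version $t$ exactly $m_t+1$ times and version $s$ exactly $m_s-1$ times. No other term on either side has these counts. Thus
$$\sum_iD_{st}(x_i)\,z_{it}\frac{\partial Q_{\mathbf x}}{\partial z_{is}}=0\qquad(s\ne t). \tag{6}$$

**Step 3: positivity.** Setting all $z_{it}=1$ in (6) gives $\sum_iD_{st}(x_i)P(T_i=s\mid\mathbf x)=0$. If $D_{st}(X)>0$ with positive probability, then with positive probability this holds for all $m$ members. That contradicts overlap. Negative values are excluded in the same way.

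So $D(x)$ is a diagonal projection of rank one, say $E_t$. The equation $E_rB(x)=B(x)E_t$ shows that row $r$ of $B(x)$ vanishes outside column $t$. This holds for each $r$, the rows sum to one, and $B(x)$ is invertible. Hence $B(x)$ is a permutation matrix. Write $\tilde F_{x,\sigma_x(t)}=F_{xt}$.

**Step 4: common labels.** By (5), the assignment $(\sigma_{x_i}(\omega_i))_i$ meets the capacities $\tilde m$ whenever $p(\omega\mid\mathbf x)>0$. Suppose that permutations $\sigma$ and $\sigma'$ both occur with positive probability. Profiles in which every member has $\sigma$ show that $\tilde m_{\sigma(t)}=m_t$.

Now take a profile in which member 1 has $\sigma'$ and all others have $\sigma$. For each $t$, overlap supplies a possible assignment with $\omega_1=t$. The other members leave open exactly one slot, with label $\sigma(t)$. Hence $\sigma'(t)=\sigma(t)$.

After one relabeling, $\tilde F=F$. Then (5) gives $\tilde p=p$. $\square$

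## B Proofs of Theorems 4.2 and 4.3

### B.1 Proof of Theorem 4.2

Conditioning on all confounders, all assignments and $Z_2,\dots,Z_m$ shows that $h_t$ solves (2).

For another solution $h$, put $f=(h-h_t)1\{G=g\}$. Then $E[f(Z_1)1\{T_1=t\}\mid Z_2,\dots,Z_m]=0$. The product $\prod_jf(Z_j)$ is integrable by independence. Using symmetry, rationing and independence in turn,
$$0=E\Big[1\{T_1=t\}\prod_{j=1}^mf(Z_j)\Big]=\frac1mE\Big[\sum_{i=1}^m1\{T_i=t\}\prod_{j=1}^mf(Z_j)\Big]=\frac{m_t}m\,\{Ef(Z)\}^m.$$
Thus $E[h(Z)\mid G=g]=E[h_t(Z)\mid G=g]=\mu_t(g)$. $\square$

### B.2 Proof of Theorem 4.3

Let $e_t(x)=P(T=t\mid X=x)>0$. Write $x\sim y$ if
$$\frac{p(\omega\mid x,x_2,\dots,x_m)}{e_{\omega_1}(x)}=\frac{p(\omega\mid y,x_2,\dots,x_m)}{e_{\omega_1}(y)}\quad\text{for all }\omega\in\Omega\text{ and }x_2,\dots,x_m. \tag{7}$$
This is an equivalence relation. Let $C_i$ be the class of $X_i$.

**Step 1: the mechanism depends only on the classes.** Let $x\sim y$ and $\rho_t=e_t(x)/e_t(y)$. By (7) and symmetry, changing member $i$ from type $y$ to type $x$ multiplies the probability of $\omega$ by $\rho_{\omega_i}$.

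Start from a cohort in which everyone has type $y$. Each member then receives $t$ with probability $m_t/m$. Change one member, or all members, to type $x$ and sum over $\omega$. This gives
$$\sum_t\frac{m_t}m\rho_t=1,\qquad\prod_t\rho_t^{m_t}=1.$$
The weighted arithmetic and geometric means of the $\rho_t$ both equal one. So every $\rho_t=1$.

**Step 2: an observable space of measures.** Let $\mathcal N$ consist of the signed measures $E[h\cdot1\{(Z_1,W_1)\in\cdot\,\}]$, where $h$ is a bounded function of the other members' data. Dual functions for the $F_{xt}$ isolate any list of types and versions of those members. Hence $\mathcal N$ is spanned by
$$\sum_xu(x)\,H_x\otimes F_{xt},\qquad t\in\mathcal T,\ u\in\mathcal U_t. \tag{8}$$
Here $\mathcal U_t$ is the span of the vectors $x\mapsto\pi_xp(\omega\mid x,x_2,\dots,x_m)$ with $\omega_1=t$.

The space $\mathcal U_t$ contains the strictly positive vector $u_t^0(x)=\pi_xe_t(x)$. It follows that $\mathcal H=\operatorname{span}\{H_x\}$ and $\mathcal F=\operatorname{span}\{F_{xt}\}$ are the smallest spaces with $\mathcal N\subset\mathcal H\otimes\mathcal F$. Both are therefore identified.

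**Step 3: recovering the classes.** Let $\mathcal A$ be the set of linear maps $\alpha$ on $\mathcal H$ for which some linear map $\beta$ on $\mathcal F$ satisfies
$$(\alpha\otimes I)\nu=(I\otimes\beta)\nu\quad\text{for all }\nu\in\mathcal N.$$
This set is identified. Use the bases $H_x$ and $F_{xt}$, and let $b_{ts}$ be the $K\times K$ blocks of the transpose of $\beta$. By (8), the condition reads
$$\alpha\operatorname{diag}(u)=\operatorname{diag}(u)\,b_{tt},\qquad\operatorname{diag}(u)\,b_{ts}=0\quad(s\ne t),\qquad u\in\mathcal U_t.$$
Taking $u=u_t^0$ determines $b_{tt}$ and gives $b_{ts}=0$. What remains is
$$\alpha_{xy}\Big\{\frac{u(x)}{u_t^0(x)}-\frac{u(y)}{u_t^0(y)}\Big\}=0\quad\text{for all }t\text{ and }u\in\mathcal U_t.$$
So $\mathcal A$ consists exactly of the matrices with $\alpha_{xy}=0$ unless $x\sim y$. Its minimal nonzero invariant subspaces are the spaces $\mathcal H_c=\operatorname{span}\{H_x:x\in c\}$, one for each class $c$. These spaces are thus common to both structures.

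**Step 4: reduction to Theorem 4.1.** Choose a bounded $f_c$ such that $\int f_c\,d\eta$ is the total mass of $\eta$ for $\eta\in\mathcal H_c$, and is zero for $\eta\in\mathcal H_{c'}$ with $c'\neq c$. In both structures, $E[f_c(Z)\mid X]=1\{C=c\}$. By Assumption 4,
$$E\prod_if_{c_i}(Z_i)\phi_i(W_i)=E\prod_i1\{C_i=c_i\}\phi_i(W_i)$$
for all bounded $\phi_i$. So the distribution of $(C_i,W_i)_{i\le m}$ is identified.

By Step 1, Assumptions 1 and 2 hold with $C$ as the confounder. The distributions of $W(1),\dots,W(J)$ given $C=c$ are linearly independent by Assumption 3. The proof of Theorem 4.1 never uses that $G$ is a function of the confounder. It therefore applies with $C$ in place of $X$ and identifies the versions. $\square$

## C Proof of Theorem 4.4

Let $\mathcal P$ be the space of polynomials that are homogeneous of degree $m_t$ in each $z_t$. Let $\mathcal P_\pi\subset\mathcal P$ be the affine space defined by (3). Its direction space is $\mathcal P_0=\{Q\in\mathcal P:Q(v,\dots,v)=0\}$.

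The coefficients of $Q$ are the probabilities of the tables that count members by type and version. The second condition in (3) says that the type totals are multinomial. A symmetric mechanism is the same as a conditional distribution of the table given these totals. Thus $p\mapsto Q$ is an affine bijection onto the elements of $\mathcal P_\pi$ with nonnegative coefficients.

This polytope has full dimension in $\mathcal P_\pi$, since $Q_\pi=\prod_t(\pi'z_t)^{m_t}$ has only positive coefficients. Almost every element of the polytope has only positive coefficients as well.

### C.1 Condition R.1 Holds Almost Everywhere

Let $k_t=m_t-1\{t\le2\}\ge3$ and $f_t=\sum_xz_{xt}^{k_t}$. Define
$$Q^*=(z_{11}z_{22}-z_{21}z_{12})\prod_tf_t\in\mathcal P_0.$$
Write $\partial_Df=\nabla f(z)'Dz$, and suppose that $\partial_DQ^*=\lambda Q^*$.

The polynomial $f_t$ is coprime to $Q^*/f_t$. Indeed, the other $f_s$ use different variables, and the determinant is irreducible and involves two blocks. By the product rule, $f_t$ therefore divides $\partial_Df_t$. Comparing degrees gives $\partial_Df_t=\lambda_tf_t$ for a scalar $\lambda_t$, that is,
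$$\sum_xz_{xt}^{k_t-1}\{k_t(Dz)_{xt}-\lambda_tz_{xt}\}=0.$$
Since $k_t-1\ge2$, different $x$ contribute different monomials. Each bracket vanishes, so $D=\sum_t(\lambda_t/k_t)P_t$. Thus $Q^*$ satisfies R.1.

The linear map $(D,\lambda)\mapsto\partial_DQ-\lambda Q$ depends linearly on $Q$. Its kernel always contains the $J$ vectors $(P_t,m_t)$, and at $Q^*$ it has dimension exactly $J$. Take a minor that certifies this rank at $Q^*$. It is a homogeneous polynomial in $Q$, so it is nonzero at $Q_\pi+sQ^*\in\mathcal P_\pi$ for large $s$. It is therefore nonzero almost everywhere on $\mathcal P_\pi$, and R.1 holds there.

### C.2 Conditions R.2 and R.3 Hold Almost Everywhere

We use two facts about a semialgebraic map $f$ on a semialgebraic set $S$ (van den Dries, 1998, Chapter 4). First, $\dim f(S)\le\dim S$. Second, if all fibers have dimension at most $k$, then $\dim S\le\dim f(S)+k$.

The tuples $(L_2,\dots,L_J,\rho)$ allowed in R.2, with some $L_t\ne I$, form a semialgebraic set of dimension
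$$b=(K-1)\{(J-1)K+1\}.$$
Fix one such tuple and a $t$ with $L_t\ne I$. Since $L_t\iota=\iota$, the matrix $L_t$ is not a multiple of $I$. Hence, for some $x,y$, the polynomial $q(v)=v_x(L_tv)_y-v_y(L_tv)_x$ is nonzero.

Consider the directions
$$(z_{x1}z_{yt}-z_{y1}z_{xt})R(z)\in\mathcal P_0, \tag{9}$$
where $R$ is homogeneous of degree $m_s-1\{s\in\{1,t\}\}$ in each $z_s$. At $z=(v,L_2v,\dots,L_Jv)$ they become $q(v)R(v,L_2v,\dots,L_Jv)$. The $L_s$ are invertible, so the second factor ranges over all forms of degree $m-2$ in $v$.

Let $r$ be the dimension of this space of forms. Counting only monomials in exactly two variables, and using $m\ge4J$,
$$r\ge\binom K2(m-3)\ge(K-1)K\Big(2J-\frac32\Big)>b.$$
The $Q\in\mathcal P_\pi$ that satisfy the identity in R.2 for this tuple thus form an empty set or an affine space of codimension at least $r$. The set of all pairs of a tuple and such a $Q$ has dimension at most $b+\dim\mathcal P_\pi-r<\dim\mathcal P_\pi$. Its projection to $\mathcal P_\pi$ is a null set.

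For R.3, the tuples $(N_2,\dots,N_J,\rho)$ with some $N_t\ne0$ also have dimension $b$. Such an $N_t$ is not a multiple of $I$, because $N_t\iota=0$. So $q(v)=v_x(N_tv)_y-v_y(N_tv)_x$ is nonzero for some $x,y$. The left side of R.3 is linear in $Q$ and maps (9) to $q(v)R(v,\dots,v)$. The same count applies. This proves part (i).

### C.3 Identification

Condition R.1 implies
$$\nabla Q(z)'w=0\text{ for all }z\quad\Longrightarrow\quad w=0. \tag{10}$$
Indeed, $D=ww'$ satisfies the equation in R.1, while every nonzero combination of the $P_t$ has rank at least $K\ge2$.

Let $\mathcal V$ be a vector space of functions containing 1. A *representation* is a triple $(\pi,Q,\Phi)$ in which $\pi'\iota=1$, $Q\in\mathcal P_\pi$, and $\Phi=(\Phi_1,\dots,\Phi_J):\mathcal V\to\mathbb R^{KJ}$ is linear and onto, with $\Phi1=\iota$.

**Lemma C.1.** *Let $(\pi,Q,\Phi)$ be a representation with $K\ge2$ that satisfies R.1 and R.2. Let $(\tilde\pi,\tilde Q,\tilde\Phi)$ be a representation with any $\tilde K$, any $\tilde J$ and positive capacities summing to $m$. Suppose that $\tilde Q\circ\tilde\Phi=Q\circ\Phi$. Then $\tilde J=J$. After relabeling, the capacities agree, and there is a matrix $B$ of full row rank with*
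$$B\iota=\iota,\qquad\Phi_t=B\tilde\Phi_t,\qquad\tilde Q(z)=Q(Bz_1,\dots,Bz_J),\qquad\tilde\pi=B'\pi. \tag{11}$$

*Proof.* **Step 1: a linear map between the representations.** If $\tilde\Phi\phi=0$, then $Q$ is constant in the direction $\Phi\phi$. By (10), $\Phi\phi=0$. Hence $\Phi=\bar B\tilde\Phi$ for a linear surjection $\bar B$, with $\bar B\iota=\iota$ and $\tilde Q=Q\circ\bar B$.

**Step 2: each rival version is a union of true versions.** By (10), $\bar Bw=0$ if and only if $\nabla\tilde Q(\cdot)'w=0$. The polynomials $\nabla\tilde Q(\cdot)'\tilde P_sw$ have different block degrees for different $s$. So each $\tilde P_s$ preserves $\ker\bar B$. It therefore induces a projection $D_s$ with $\bar B\tilde P_s=D_s\bar B$, and $\sum_sD_s=I$.

Euler's identity for $\tilde Q$ gives $\partial_{D_s}Q=\tilde m_sQ$. By R.1, there is a map $t\mapsto s(t)$ with
$$D_s=\sum_{t:s(t)=s}P_t,\qquad\tilde m_s=\sum_{t:s(t)=s}m_t.$$
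This map is onto because $\tilde m_s>0$. Moreover $(\bar Bz)_t=B_tz_{s(t)}$, where each $B_t$ has full row rank and $B_t\iota=\iota$.

**Step 3: the matrices $B_t$ coincide.** Condition (3) for $\tilde Q$ reads
$$Q(B_1v,\dots,B_Jv)=(\tilde\pi'v)^m,\qquad v\in\mathbb R^{\tilde K}. \tag{12}$$
Consider the affine space of $\tilde K\times K$ matrices $V$ with $V\iota=\iota$. Each $B_t$ has a right inverse in this space. So each $\det(B_tV)$ is a nonzero polynomial on it, and all $B_tV$ are invertible for a dense set of $V$.

For such $V$, substitute $v=V(B_1V)^{-1}u$ in (12). Condition R.2 applies with $L_t=B_tV(B_1V)^{-1}$ and gives $B_tV=B_1V$. By continuity this holds for all $V$ in the space. As $K\ge2$, the first column of $V$ is arbitrary. Hence all $B_t$ equal one matrix $B$.

**Step 4: conclusion.** If $s(t)=s(t')$ for some $t\ne t'$, then two blocks of $\bar Bz$ always agree. This contradicts surjectivity, so $s(\cdot)$ is a bijection. Finally, (12) gives $(\pi'Bv)^m=(\tilde\pi'v)^m$. Both linear forms equal one at $\iota$, so they coincide. $\square$

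To prove part (ii), let $\mathcal V$ be the bounded measurable functions and put $\Phi\phi=(\int\phi\,dF_{xt})_{x,t}$. This map is onto by Assumption 3, and $E\prod_i\phi(W_i)=Q(\Phi\phi)$. So the lemma applies. We have
$$E\phi(W(t))=\pi'\Phi_t\phi,\qquad E[\phi(W)1\{T=t\}]=m^{-1}\nabla_tQ(\iota)'\Phi_t\phi.$$
By (11), both expressions take the same values in the two structures. $\square$

## D Supplementary Material for Section 5

### D.1 Proof of Proposition 5.1

(i) Steps 1 and 2 of Appendix A use only one profile. Fix $s\ne t$ and put $c_i=D_{st}(x_i)$. Take any set $S$ of $m_t+1$ members. Let $\omega$ give $t$ to $S$, give $s$ to $m_s-1$ other members, and fill the remaining versions to capacity. The coefficient of the corresponding monomial in (6) is
$$\sum_{i\in S}c_i\,p(\omega^{i\to s}\mid\mathbf x)=0, \tag{13}$$
where $\omega^{i\to s}\in\Omega$ moves member $i$ to version $s$.

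Suppose that $c\ne0$. One of the sets $\{i:c_i\ge0\}$ and $\{i:c_i\le0\}$ has at least $m/2>m_t$ elements and contains an $i$ with $c_i\neq0$. Choosing $S$ inside it, with such an $i$ included, contradicts (13). So $c=0$. As in Appendix A, each $B(x_i)$ then corresponds to a permutation $\sigma_i$.

For $i\ne j$ and $s\ne t$, take $\omega\in\Omega$ with $(\omega_i,\omega_j)=(t,s)$, and exchange these two assignments. Both assignments have positive probability. So $\{\sigma_i(t),\sigma_j(s)\}=\{\sigma_i(s),\sigma_j(t)\}$ as multisets. Since $\sigma_i(t)\ne\sigma_i(s)$, we get $\sigma_i(t)=\sigma_j(t)$. Equation (5) then identifies $p(\cdot\mid\mathbf x)$.

(ii) Let $m_t\ge m/2$ and $s\ne t$, and place all versions in one aggregate. Divide the cohort into two nonempty groups of size at most $m_t$. Put $c_i=1$ in the first and $c_i=-1$ in the second. Take $p(\omega)\propto k!\,l!$, where $k$ and $l$ count the members of the two groups in version $t$.

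Any $S$ in (13) contains $k\ge1$ members of the first group and $l\ge1$ of the second. The sum in (13) is then proportional to $k(k-1)!\,l!-l\,k!\,(l-1)!=0$. Hence $Q_{\mathbf x}$ is invariant under $z_{is}\mapsto z_{is}+\varepsilon c_iz_{it}$.

Give both groups the same linearly independent distributions $F_1,\dots,F_J$ of $Y$. Choose them so that $F_s\ge\varepsilon F_t$ for some $\varepsilon\in(0,1)$, and so that $\mu_s\ne\mu_t$. By the invariance, the observed distribution is unchanged under
$$\tilde F_{is}=\frac{F_s+\varepsilon c_iF_t}{1+\varepsilon c_i},\qquad\tilde p(\omega)=p(\omega)\prod_{i:\omega_i=s}(1+\varepsilon c_i),$$
with all other outcome distributions kept. The invariance also shows that $\tilde p$ sums to one. The mean of version $s$ moves in opposite directions in the two groups. $\square$

### D.2 Proof of Proposition 5.2

Let class $c$ have probability $w_c>0$ and polynomial $Q^c$. The mixture has polynomial $\bar Q(z)=\sum_cw_cQ^c(z^c)$, which satisfies (10). Applying Step 1 of Lemma C.1 in both directions shows that the polynomials of two equivalent mixtures differ by an invertible linear change of variables. Each class of the second mixture thus defines a projection $\Pi$ with
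$$\bar Q(z)=\bar Q(\Pi z)+\bar Q(z-\Pi z). \tag{14}$$
The uniqueness theory for such splittings goes back to Harrison (1975). We give the argument needed here.

Suppose that $\partial_D\bar Q=0$ and that $\Pi$ satisfies (14). Split $D$ into four blocks along $\Pi$ and $I-\Pi$. The corresponding terms of $\partial_D\bar Q$ have degrees $m$, $m-1$, $1$ and $0$ in $\Pi z$. These degrees are distinct, so each term vanishes. By (10), the off-diagonal blocks are zero. Hence $D$ commutes with $\Pi$, and $\partial_{\Pi D}\bar Q=0$.

Apply this first to the class projections of the first mixture. Together with R.1, it shows that every such $D$ is a linear combination of the block projections $P_t^c$.

Now choose $D=\sum_{c,t}\lambda_t^cP_t^c$ with all $\lambda_t^c\ne0$ and $\sum_tm_t^c\lambda_t^c=0$ for each $c$. Then $\partial_D\bar Q=0$. For a class projection $\Pi$ of the second mixture, $\Pi=(\Pi D)D^{-1}$ is therefore a sum of some of the $P_t^c$. If it contained some but not all blocks of class $c$, then (14) would give $Q^c=0$.

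So each class of the second mixture is a union of classes of the first. By symmetry the classes coincide, and with them the class probabilities and the class distributions of $(W_1,\dots,W_m)$. Theorem 4.4(ii) applies within each class. $\square$

### D.3 Proof of Proposition 5.3

Let $\pi=\iota/3$ and $a(t)=t$. Put types 1 and 2 in group $g$, and type 3 in group $g'$. Define
$$\delta=(1,-1,0)',\qquad u=\pi+\frac\varepsilon3\delta,\qquad S=\begin{pmatrix}\varepsilon&1-\varepsilon&0\\1+\varepsilon&-\varepsilon&0\\0&0&1\end{pmatrix}.$$
Then $S\iota=\iota$, $S^2=I$, $u'S=u'$ and $\delta'S=-\delta'$. With $l_k=4\cdot1\{k>4\}$, let
$$Q(z)=\sum_{k=0}^8\binom8k\Big(-\frac\varepsilon3\Big)^k(u'z_1)^{4-k+l_k}(\delta'z_1)^{k-l_k}(u'z_2)^{4-l_k}(\delta'z_2)^{l_k}.$$
The binomial theorem gives $Q(v,v)=(\pi'v)^8$. As $\varepsilon\to0$, we have $Q\to Q_\pi$. So for small $\varepsilon>0$, the polynomial $Q$ defines a mechanism with positive probabilities. Since every $l_k$ is even, $Q(z_1,Sz_2)=Q(z_1,z_2)$.

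Choose linearly independent $F_{xt}$ such that $(1+\varepsilon)F_{12}\ge\varepsilon F_{22}$, and such that $F_{12}$ and $F_{22}$ have outcome means $\mu_{12}\ne\mu_{22}$. Keep the mechanism and $F_{x1}$, and set $\tilde F_{x2}=\sum_yS_{xy}F_{y2}$.

Both structures satisfy Assumptions 1–3. They give the same value of $E\prod_i\phi(T_i,W_i)$ for every bounded $\phi$. By exchangeability and polarization, they give the same joint distribution. But $\mu_2(g)$ changes by $\varepsilon(\mu_{12}-\mu_{22})$, while all other group means of potential outcomes stay fixed. Hence $\Delta_1$ changes. $\square$

## E Proof of Theorem 6.1

**Step 1: selection.** By conditional independence, the coefficients of $\prod_ic'\psi(W_i)$ have finite variance. Hence $\sqrt n(\hat M-M)\overset d\to\mathcal N(0,\Sigma)$, and the truth passes the $n^{-1/4}$ threshold with probability tending to one.

The candidates form a finite union of compact sets. By (10), any exact fit to $M$ has $\ker\tilde\Psi\subset\ker\Psi$. So $\tilde\Psi$ has rank at least $KJ$. By compactness, candidates of smaller size stay a positive distance from $M$, and size $KJ$ is selected with probability tending to one.

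An exact fit of that size has $\tilde\Psi$ of full row rank. Lemma C.1 applies with $\mathcal V=\operatorname{span}\psi$, identified with the space of coefficient vectors $c$. After relabeling, every such fit is related to the truth by (11), with $B$ square and invertible. By compactness, the minimizer approaches the set of exact fits in probability. In particular, it selects the correct $K$, $J$ and capacities with probability tending to one.

**Step 2: normalization.** Let $\Theta$ be the set of triples with $\pi'\iota=1$, $Q\in\mathcal P_\pi$ and first column of $\Psi$ equal to $\iota$, without sign or size constraints. Writing $Q=Q_\pi+Q_0$ with $Q_0\in\mathcal P_0$ gives free coordinates on $\Theta$. The transformations (11) with invertible $B$ map $\Theta$ to itself. They preserve $M$, the quantities (4) and hence $\theta$.

Choose $K$ columns, including the first, that form an invertible submatrix $\Psi_1^\circ$ of the true $\Psi_1$. Let $\Theta^\circ\subset\Theta$ be the slice on which this submatrix takes its true value. Near the relabeled exact fits, each triple has a unique transform in $\Theta^\circ$. This normalization is a smooth submersion, and it sends every exact fit to the truth $\vartheta_0$.

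The normalized minimizer $\hat\vartheta$ therefore converges in probability to $\vartheta_0$. All points of $\Theta^\circ$ near $\vartheta_0$ are candidates, since the constraints hold strictly at the truth. Thus $\hat\vartheta$ minimizes the distance over a neighborhood of $\vartheta_0$ in $\Theta^\circ$, with probability tending to one.

**Step 3: the Jacobian $\Gamma$ of $M$ on $\Theta^\circ$ is injective.** Suppose that a tangent vector at $\vartheta_0$ satisfies
$$\dot Q(\Psi c)+\nabla Q(\Psi c)'\dot\Psi c=0\quad\text{for all }c.$$
Adding $c_0\in\ker\Psi$ to $c$ and using (10) gives $\dot\Psi c_0=0$. So $\dot\Psi=D\Psi$ for some matrix $D$, and $\dot Q=-\partial_DQ$.

The off-diagonal blocks of $D$ produce monomials whose block degrees differ from those in $\mathcal P$. Their contribution must vanish, and R.1 then makes these blocks zero. Write $D=\operatorname{diag}(N_1,\dots,N_J)$. The first column of $\Psi$ is fixed, so $N_t\iota=0$. The normalization gives $N_1=0$.

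Differentiating (3) gives $\dot Q(v,\dots,v)=m(\pi'v)^{m-1}\dot\pi'v$, where $\dot\pi'\iota=0$. Condition R.3 now gives $D=0$. Hence $\dot\Psi$, $\dot Q$ and $\dot\pi$ all vanish.

**Step 4: expansion.** The first-order condition and a Taylor expansion give
$$\sqrt n(\hat\vartheta-\vartheta_0)=(\Gamma'\Gamma)^{-1}\Gamma'\sqrt n(\hat M-M)+o_p(1).$$
Near $\vartheta_0$, the placement of versions in aggregates is constant and all denominators in (1) and $d_4$ are positive. So $\theta$ is smooth on the slice, with Jacobian $\gamma$, say. The delta method gives the stated limit with $\Lambda=\gamma\Gamma^+$.

In free coordinates on $\Theta$ we have $\dot M=\Gamma U$ and $\dot\theta=\gamma U$, where $U$ is the Jacobian of the normalization. As $\Gamma$ has full column rank and $U$ has full row rank, $\dot\theta\dot M^+=\gamma UU^+\Gamma^+=\gamma\Gamma^+$. The same identity holds at the minimizer, with $\gamma$ and $\Gamma$ evaluated at $\hat\vartheta$. Continuity and the law of large numbers give consistency of the plug-in covariance estimator. $\square$
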